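# Relaxed Matérn Interpolation: the Exact Posterior Can Diverge Almost Everywhere in Dimension Three or More

Claude

*Autonomous unpublished manuscript*

**Abstract.** Relaxed Gaussian process (reGP) interpolation keeps the evaluations of a function that fall below a threshold and replaces the others by inequalities. The resulting posterior is not Gaussian, and reGP approximates it using its mode. This work compares the approximation with the exact posterior, for noise-free evaluations and a fixed Matérn covariance function of regularity $\nu$.

In dimension $d\ge3$, for every $\nu$ and every smooth function that crosses the threshold with a non-zero gradient, we prove that the exact posterior is inconsistent on a residual set of dense designs, which depends on the function. Along a subsequence, it escapes to infinity at almost every point, including where the function is below the threshold. The reGP predictor converges on all these designs.

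When the relaxed region is smooth and interior to the domain, the exact posterior also diverges there for some quasi-uniform designs, and for all of them if $d=3$ and $\nu=1/2$. In contrast, on compact subsets of an open region free of relaxed observations, the two distributions are within $C\sqrt N h^{\nu+d/2}$ in total variation, where $N$ is the number of relaxed observations and $h$ is the fill distance.

**Keywords:** Gaussian processes; Censored observations; Posterior consistency; Entropic repulsion; Reproducing kernel Hilbert spaces

## 1. Introduction

### 1.1 Context and Motivation

Gaussian process (GP) models of an expensive function are often needed only over part of its range. In a minimization problem, for instance, the precise size of a large value matters little. Petit, Bect and Vazquez (2025) exploit this by recording an evaluation above a threshold $t$ only as the inequality $f(x_i)\ge t$.

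Conditioning a GP on such data gives a non-Gaussian distribution, which we call the *exact posterior*. Their method, reGP, replaces the relaxed values by their joint mode and conditions on these as if they had been observed. They prove that, for a function in the reproducing kernel Hilbert space (RKHS) of the covariance, reGP converges along every dense design and recovers the function wherever it is below $t$.

They introduce this replacement to save computation, and suggest in their conclusion that the exact posterior be studied for problems where uncertainty quantification is important. This raises two questions. How much does the approximation lose? And does the exact posterior share its convergence guarantee?

One would expect the second answer to be positive. The inequalities are all true, and discarding them leaves an ordinary GP interpolation that is consistent below the threshold. We show that the answer is negative for every fixed Matérn model in dimension $d\ge3$.

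The mechanism is as follows. Place about $\delta^{1-d}$ relaxed points on the surface $\{f=t\}$, at distance $\delta$ from a region of exact observations. Each inequality removes about half of a local fluctuation of size $\delta^\nu$, and so pushes the posterior mean upward. One push has an effect of order $\delta^{d/2}$ at a fixed distance. The pushes all have the same sign, and add up to $\delta^{1-d/2}$. The mode does not depend on fluctuations and is unaffected.

### 1.2 Related Works

#### 1.2.1 Gaussian Processes under Inequality Constraints

Exact conditioning on inequalities is classical for censored spatial data (Stein, 1992; De Oliveira, 2005). It also underlies shape-constrained emulators (Da Veiga and Marrel, 2012; Maatouk and Bay, 2017; Jensen, 2026) and skew GPs (Benavoli et al., 2021). Bay et al. (2016) identify the mode with a constrained spline.

The asymptotic results we know of for exact noise-free conditioning assume that the function is drawn from the model. In that setting, Bachoc et al. (2019) compare constrained and unconstrained inference, and Bachoc et al. (2020) prove consistency for a GP conditioned on signs. Such results do not cover functions in the RKHS, which has prior probability zero.

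#### 1.2.2 Inconsistency and Entropic Repulsion

Freedman (1965) and Diaconis and Freedman (1986) showed that Bayes procedures can be inconsistent, and Freedman introduced Baire category into this subject. We apply category to the design, with the prior and the function fixed.

The rise of a Gaussian field conditioned to stay above a wall is known as entropic repulsion. Deuschel (1996) studies the lattice free field with zero boundary values. Buchholz et al. (2019) show that, for the membrane model in dimensions two and three, positivity up to the boundary has a cost of surface order. Proposition 8 below is a bound of the same order. Our main task is to show that such a boundary layer has an unbounded effect far from the boundary.

#### 1.2.3 Local Estimates

Our positive result is a form of the screening effect (Stein, 2011). Its proof uses the cutoff technique of Nitsche and Schatz (1974); see Hangelbroek et al. (2010) for related arguments in kernel interpolation. The negative results use the transmission property of Hörmander (1985) and Grubb (2015), and a domain variation argument in the style of Savaré (1998).

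### 1.3 Contributions and Outline

All results concern noise-free evaluations and a Matérn covariance function with fixed parameters.

The main contribution is Theorem 6. If $d\ge3$ and a smooth function crosses the threshold with a non-zero gradient, then, for a residual set of dense designs, the exact posterior diverges almost everywhere along a subsequence.

There are two other contributions. Theorem 2 bounds the total variation distance between reGP and the exact posterior, as laws of a whole process, on regions away from the relaxed observations. The bound tends to zero for quasi-uniform designs. Theorem 9 shows that, for $d\ge3$ and a smooth interior relaxed region, quasi-uniformity does not prevent divergence in that region.

Section 2 fixes notations. Section 3 studies the accuracy of the mode approximation, and Section 4 the divergence of the exact posterior. Section 5 concludes. Proofs are in Appendix A.

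## 2. Background and Notations

### 2.1 Matérn Models

Let $\mathbb X\subset\mathbb R^d$ be the closure of a bounded connected open set with Lipschitz boundary. Let $\xi\sim\mathrm{GP}(0,k)$, where $k$ is a Matérn covariance function with regularity $\nu>0$, and put
$$\beta=\nu+d/2,\qquad L=(1-\Delta)^\beta .$$
After a linear change of the inputs and a rescaling of the outputs, the RKHS of $k$ on $\mathbb R^d$ is $\mathcal H=W_2^\beta(\mathbb R^d)$, with $\langle u,v\rangle=\int u\,Lv$ and norm $\|\cdot\|$. The function $k_x=k(x,\cdot)$ satisfies $Lk_x=\delta_x$ and is real-analytic away from $x$. A function in the RKHS on $\mathbb X$ is identified with a fixed extension in $\mathcal H$.

A *design* is a finite or infinite sequence of distinct points of $\mathbb X$. For its first $n$ points, $K_n$ denotes the covariance matrix, $k_n$ the kriging covariance, and $\sigma_n^2(x)=k_n(x,x)$. The minimum-norm interpolant of $z\in\mathbb R^n$ is denoted by $s_z$, and $\|s_z\|^2=z^{\mathsf T}K_n^{-1}z$.

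The fill distance of a set $V$ is $h_{n,V}=\sup_{x\in V}\min_{i\le n}|x-x_i|$. A design is *quasi-uniform* if $h_{n,\mathbb X}\lesssim\min_{i<j\le n}|x_i-x_j|$. Both sides are then of order $n^{-1/d}$.

### 2.2 The Two Predictive Distributions

Fix the relaxation range $R=[t,+\infty)$. A design point is *relaxed* if $f(x_i)\ge t$, and *exact* otherwise. Let $N_n$ be the number of relaxed points, and $\sigma_{n,0}^2$ the kriging variance given the exact points alone.

Let $Z\in\mathbb R^n$ have coordinates $f(x_i)$ at the exact points. Its other coordinates are random, with density
$$p(z)\propto\exp\left(-\tfrac12z^{\mathsf T}K_n^{-1}z\right)\quad\text{on }[t,+\infty)^{N_n}.$$
Let $z^\star$ be the mode of $Z$, and let $\zeta_n\sim\mathrm{GP}(0,k_n)$ be independent of $Z$.

- The exact posterior $\Pi_n$ is the law of $s_Z+\zeta_n$. Its mean is $m_n=\mathsf E\,s_Z$.
- The reGP distribution $\Pi_n^\star$ is the law of $s_{z^\star}+\zeta_n$. Its mean is $s_{R,n}=s_{z^\star}$.

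If $f\in\mathcal H$, then $\|s_{R,n}\|\le\|f\|$. If moreover the design is dense, $s_{R,n}$ converges uniformly on $\mathbb X$ to a function equal to $f$ on $\{f<t\}$ (Petit et al., 2025, Section 3.3.2).

## 3. Accuracy of the Mode Approximation

### 3.1 Finite-Sample Properties

Write $m_n=\sum_ia_ik_{x_i}$, so that
$$\langle m_n,u\rangle=\sum_i a_i\,u(x_i),\qquad u\in\mathcal H.\tag{1}$$
For a relaxed point, put $g_i=m_n(x_i)-t>0$, and let $\tau_i^2$ be the kriging variance at $x_i$ given all the other design points. Let $\varphi$ and $\Phi$ be the standard Gaussian density and distribution function.

**Proposition 1.** *For any finite design and any data:*

1. *$\mathsf E\|s_Z-s_{R,n}\|^2\le N_n$. In particular, $\|m_n\|\le\|f\|+\sqrt{N_n}$ if $f\in\mathcal H$.*
2. *The variance of $\xi(x)$ under $\Pi_n$ is at most $\sigma_{n,0}^2(x)$.*
3. *At every relaxed point,*
$$\frac1{\tau_i}\,\varphi\Big(\frac{g_i}{\tau_i}\Big)\le a_i\le\frac1{g_i}\min\Big(1,\frac{16\,\sigma_{n,0}^2(x_i)}{g_i^2}\Big).\tag{2}$$

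These statements follow from standard properties of log-concave distributions. The lower bound in (2) is what separates the mean from the mode. For the mode, the coefficient of $k_{x_i}$ is zero whenever the constraint at $x_i$ is inactive.

### 3.2 Asymptotic Exactness in the Range of Interest

**Theorem 2.** *Let $d\ge1$ and $\nu>0$. Let $V\subset\mathbb X$ be open in $\mathbb R^d$ and let $S\subset V$ be compact. There is a constant $C=C(d,\nu,S,V)$ such that, for any design and any data with no relaxed point in $V$, the laws of the process restricted to $S$ satisfy*
$$\big\|\Pi_n|_S-\Pi_n^\star|_S\big\|_{\mathrm{TV}}\le C\sqrt{N_n}\;h_{n,V}^{\nu+d/2}.\tag{3}$$
*Moreover, $|m_n(x)-s_{R,n}(x)|\le C\sqrt{N_n}\,h_{n,V}^{\nu+d/2}\,\sigma_n(x)$ for $x\in S$.*

No regularity of $f$ is required.

**Remark 3.** The bound (3) is $O(n^{-\nu/d})$ for a quasi-uniform design. It has the same order up to a logarithmic factor, almost surely, for independent points whose density is bounded away from zero. For these designs and a continuous $f$, reGP is therefore asymptotically exact on compact subsets of the interior of $\{f<t\}$.

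## 4. Divergence of the Exact Posterior

### 4.1 Dense Designs

Theorem 2 requires the number of relaxed points to be moderate compared with the resolution of the design in $V$. We now show that density of the design is not enough.

**Assumption 4.** *The function $f$ belongs to $\mathcal H$. It is $C^\infty$ near some interior point $x_0$ of $\mathbb X$ at which $f(x_0)=t$ and $\nabla f(x_0)\ne0$.*

An affine function on $\mathbb X$ that crosses the threshold satisfies this assumption. The next result shows that evaluations in one small ball can spoil the predictions on nearly the whole domain, whatever has been observed before.

**Proposition 5.** *Let $d\ge3$ and $\nu>0$, and suppose that Assumption 4 holds. Let $X$ be a finite design and let $M,\epsilon>0$. One can add to $X$ finitely many points, all in one ball of volume less than $\epsilon$, so that the exact posterior mean $m$ satisfies*
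$$\operatorname{vol}\{x\in\mathbb X:\ |m(x)|\le M\}<\epsilon .$$

Give $\mathbb X^{\mathbb N}$ the product topology. A subset is *residual* if it contains a countable intersection of dense open sets. By Baire's theorem, it is then dense.

**Theorem 6.** *Let $d\ge3$ and $\nu>0$, and suppose that Assumption 4 holds. There is a residual subset of $\mathbb X^{\mathbb N}$, depending on $f$, each element of which is a dense design with the following property. For some sequence $n_j\to\infty$,*
$$|m_{n_j}(x)|\to\infty\quad\text{for almost every }x\in\mathbb X .$$
*At every such point, $\Pi_{n_j}(|\xi(x)|\le M)\to0$ for all $M$.*

The conclusion holds in particular almost everywhere on $\{f<t\}$, where reGP is consistent on the same designs.

This does not contradict Bayesian consistency. If a dense design is fixed and $f$ is drawn from the prior, martingale convergence shows that the posterior of $\min(\xi(x),t)$ concentrates at its true value almost surely. The functions of Assumption 4 form a null set for the prior.

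### 4.2 Quasi-Uniform Designs

On quasi-uniform designs, Theorem 2 excludes divergence on compact sets interior to $\{f<t\}$. We now consider the relaxed region.

**Assumption 7.** *The function $f$ is the restriction to $\mathbb X$ of a $C^\infty$ function. The set $G=\{x\in\mathbb X: f(x)\ge t\}$ is non-empty and lies in the interior of $\mathbb X$, and $\nabla f\ne0$ on $\{f=t\}$.*

**Proposition 8.** *Let $d\ge3$ and suppose that Assumption 7 holds. Consider a design whose relaxed points are $c_0\delta$-separated and for which $h_{n,\mathbb X}\le C_0\delta$, where $\delta\le1$. Then $\|m_n\|\le C\delta^{(1-d)/2}$, where $C$ depends on the design only through $c_0$ and $C_0$.*

Thus $\sup|m_n|\lesssim n^{1/2-1/(2d)}$ for quasi-uniform designs. Polynomial growth does occur.

**Theorem 9.** *Suppose that Assumption 7 holds.*

1. *If $d=3$ and $\nu=1/2$, then every quasi-uniform design satisfies*
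$$\liminf_{n\to\infty}\;n^{-1/6}\int_G|m_n|>0 .$$
2. *For every $d\ge3$ and $\nu>0$, some quasi-uniform design satisfies*
$$\limsup_{n\to\infty}\;n^{-(1/2-1/d)}\int_G|m_n|>0 .$$

The first statement involves no choice of design: it applies to the exponential covariance function on nested regular grids in a cube. By Proposition 1, the posterior expectation of $\int_G|\xi-m_n|$ is bounded, so typical posterior samples diverge as well. The reGP mean remains bounded.

## 5. Conclusion

For fixed Matérn models, the mode approximation in reGP does more than save computation. It is asymptotically exact in the interior of the region of interest on quasi-uniform designs. In dimension three or more, it also has a convergence guarantee that the exact posterior lacks. A method built on the exact posterior therefore needs a condition on its design, such as $N_nh_{n,V}^{2\nu+d}\to0$.

Several questions remain open. We do not know whether expected improvement, computed under the exact posterior, can itself generate a design on which it fails to converge. The divergence results do not cover $d\le2$ or estimated covariance parameters. There is also a gap between the exponents in Proposition 8 and Theorem 9.

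## Appendix A. Proofs

We drop the index $n$ when the design is clear. We use the following standard facts.

- For $\chi\in C_c^\infty$, multiplication by $\chi$ is bounded on Sobolev spaces, and the commutator $[L,\chi]$ has order $2\beta-1$.
- The convolution kernel of $L$ is smooth and rapidly decreasing away from the origin.
- Suppose that a smooth function $u$ has support of volume $v$ and derivatives of each order $l$ bounded by $C_lr^{-l}$, with $r\lesssim1$. Interpolation between integer orders gives
$$\|u\|_{W_2^\gamma}\lesssim v^{1/2}r^{-\gamma},\qquad\gamma\ge0.\tag{4}$$

Since $1/\tau_i$ is the least norm of a function equal to one at $x_i$ and to zero at the other design points, (4) gives $\tau_i\gtrsim r^\nu$ when no other design point lies within distance $r$ of $x_i$.

Say that $x$ is *$r$-anchored* by a set $Y$ if $x$ lies within distance $Ar$ of the centre of a ball of radius $r$, every point of which is within $\epsilon_0r$ of $Y$. Here $\epsilon_0$ is given by the next lemma, and $A\ge2$ is a fixed constant in each application.

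**Lemma 10** (a version of the zeros lemma of Narcowich et al., 2005). *There is $\epsilon_0=\epsilon_0(d,\beta)\in(0,1)$ with the following property. Let $r\le1$, let $u\in\mathcal H$ vanish on $Y$, and let $D$ be a measurable set of points that are $r$-anchored by $Y$. Then, for every $r$-separated set $D'\subset D$,*
$$\int_Du^2\lesssim r^{2\beta}\|u\|^2,\qquad\sum_{x\in D'}u(x)^2\lesssim r^{2\nu}\|u\|^2 .$$
*In particular, $\sigma_{n,0}\lesssim r^\nu$ on $D$ if $Y$ is the set of exact points.*

**Proof.** Let $x\in D$ and $B=B(x,2Ar)$. Write $|u|_{\beta,B}$ for the Sobolev–Slobodeckij seminorm. By the Bramble–Hilbert lemma (Dupont and Scott, 1980) and Sobolev embedding, some polynomial $P$ of degree less than $\beta$ satisfies $\sup_B|u-P|\lesssim r^\nu|u|_{\beta,B}$.

For small $\epsilon_0$, Markov's inequality for polynomials and equivalence of norms give $\sup_B|P|\lesssim\sup_{Y\cap B}|P|$. As $u=0$ on $Y$, we obtain $u(x)^2\lesssim r^{2\nu}|u|_{\beta,B}^2$. Integrate this over $D$, or sum it over $D'$ using the bounded overlap of the balls.

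Finally, $\sigma_{n,0}(x)$ is the supremum of $u(x)$ over functions of norm one that vanish at the exact points. ∎

**Proof of Proposition 1.** Let $p_i$ be the marginal density of a relaxed coordinate. Integration by parts in $z_i$, as in Tallis (1961), gives
$$a_i=\mathsf E(K_n^{-1}Z)_i=p_i(t),\qquad \mathsf E\big[(Z_i-z_i^\star)(K_n^{-1}Z)_i\big]=1-(z_i^\star-t)\,p_i(t)\le1 .$$
Hence $\mathsf E(Z-z^\star)^{\mathsf T}K_n^{-1}Z\le N_n$. Optimality of $z^\star$ gives $(Z-z^\star)^{\mathsf T}K_n^{-1}z^\star\ge0$. Subtracting proves the first statement.

Conditioning a Gaussian vector on a convex set does not increase the variance of a linear form (Brascamp and Lieb, 1976). This proves the second statement.

Given the other coordinates, $Z_i$ has a law $\mathcal N(U_i,\tau_i^2)$ truncated to $[t,+\infty)$. Thus
$$p_i(t)=\tau_i^{-1}\,\mathsf E\,\lambda\big((U_i-t)/\tau_i\big),\qquad\lambda=\varphi/\Phi\ge\varphi .$$
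The function $\lambda$ is decreasing and convex (Sampford, 1953), and $\mathsf EU_i\le\mathsf EZ_i$. Jensen's inequality gives the lower bound in (2).

The density $p_i$ is log-concave, so its hazard rate is non-decreasing. Therefore $\mathsf P(Z_i>t+y)\le e^{-a_iy}$, and $a_ig_i\le1$.

Put $\sigma=\sigma_{n,0}(x_i)$. It remains to treat the case $g_i>4\sigma$. By Chebyshev's inequality,
$$\mathsf P\big(|Z_i-t-g_i|\ge g_i/2\big)\le4\sigma^2/g_i^2\le1/4 .$$
So $p_i\ge3/(4g_i)\ge\frac34a_i$ at some point beyond $t+g_i/2$. By log-concavity, $p_i\ge\frac34a_i$ on $[t,t+g_i/2]$. The same display then yields $\frac38a_ig_i\le4\sigma^2/g_i^2$. ∎

**Lemma 11.** *Let $V\subset\mathbb X$ be open and $\chi\in C_c^\infty(V)$. If $v\in\operatorname{span}(k_{x_1},\dots,k_{x_n})$ vanishes at the design points in $V$, then $\|\chi v\|\lesssim h_{n,V}^\beta\|v\|$.*

**Proof.** We may assume that $h=h_{n,V}\le\epsilon_0$. Every point of $\mathbb R^d$ is within $h$ of a zero of $\chi v$. Lemma 10 and interpolation give
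$$\|\chi v\|_{L^2}\lesssim h^\beta\|\chi v\|,\qquad\|\chi v\|_{W_2^{\beta-1}}\lesssim h^{\beta\wedge1}\|\chi v\|,\tag{5}$$
and likewise for any other cutoff supported in $V$.

Take $\chi_1\in C_c^\infty(V)$ equal to one near the support of $\chi$. The function $\chi^2v$ vanishes on the design, so $\langle v,\chi^2v\rangle=0$. Therefore
$$\|\chi v\|^2=\int\chi v\,[L,\chi]v=\int\chi v\,[L,\chi](\chi_1v)-\int\chi^2v\,L\big((1-\chi_1)v\big).$$
The first term is $\lesssim\|\chi v\|\,\|\chi_1v\|_{W_2^{\beta-1}}$. The second is $\lesssim\|\chi v\|_{L^2}\|v\|$, because the supports are separated. By (5),
$$\|\chi v\|\lesssim h^{\beta\wedge1}\|\chi_1v\|+h^\beta\|v\| .$$
Iterating $\lceil\beta\rceil$ times with nested cutoffs proves the lemma. ∎

**Proof of Theorem 2.** Put $v=s_Z-s_{z^\star}$, and take $\chi\in C_c^\infty(V)$ equal to one on $S$. Lemma 11 and Proposition 1 give
$$\mathsf E\|\chi v\|\lesssim\sqrt{N_n}\,h_{n,V}^\beta .$$
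On $S$ we have $s_Z+\zeta_n=s_{z^\star}+\chi v+\zeta_n$. The function $\chi v$ vanishes on the design, so it belongs to the Cameron–Martin space of $\zeta_n$, with norm $\|\chi v\|$. Shifting by it changes the law of $\zeta_n$ by $2\Phi(\|\chi v\|/2)-1\le\|\chi v\|$ in total variation. Averaging over $Z$ gives (3).

The last statement follows from $|\chi v(x)|\le\sigma_n(x)\|\chi v\|$. ∎

**Local geometry.** From now on, $d\ge3$. Under Assumption 4, write $\Gamma=\{f=t\}$ and $e=\nabla f(x_0)/|\nabla f(x_0)|$. Take a small ball $B_0\subset\mathbb X$ centred at $x_0$, on which $f$ is smooth and $|\nabla f-\nabla f(x_0)|\le|\nabla f(x_0)|/10$.

Choose an open set $\Omega\subset\{f<t\}$ with smooth boundary such that:

- $\overline\Omega\subset B_0$, and $\mathbb R^d\setminus\overline\Omega$ is connected;
- $\Omega$ coincides with $\{f<t\}$ in a smaller ball $B_1$ centred at $x_0$.

A half-ball with rounded edges, in coordinates that flatten $\Gamma$, has these properties.

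Let $\Gamma_0\subset B_1$ be a compact neighbourhood of $x_0$ in $\Gamma$. Take $\chi\in C_c^\infty(B_1)$, non-negative and equal to one near $\Gamma_0$. Define
$$\psi=\chi\,(f-t)_+^\beta,\qquad\psi_\delta=\psi(\cdot+\delta e),\qquad\Omega_\delta=\Omega-\delta e .$$
For small $\delta$, the bound on the gradient gives the following facts.

- The set $\Omega_\delta$ is at distance at least $\delta/2$ from $\{f\ge t\}$, and $\psi_\delta$ vanishes on it.
- For $x\in\Gamma_0$, we have $\psi_\delta(x)\gtrsim\delta^\beta$ and $B(x-3\delta e,\delta)\subset\Omega_\delta$.

We use the *transmission property* (Hörmander, 1985, Section 18.2; Grubb, 2015, Section 2) in the following form. Let $O$ be an open set with smooth boundary and smooth defining function $\varrho$, positive on $O$. Let $u$ equal $\varrho^\beta v$ on $O$, with $v\in C_c^\infty(\mathbb R^d)$, and zero elsewhere. Then the restriction of $(1-\Delta)^\beta u$ to $O$ is smooth up to the boundary.

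**Lemma 12.** *We have $\psi\in\mathcal H$. There is a bounded function $\eta\in L^2(\mathbb R^d)$ such that $\langle w,\psi\rangle=\int\eta w$ for all $w\in\mathcal H$ vanishing on $\Omega$. If instead every point of $\Omega$ is within $r$ of a zero of $w$, with $r$ small, then*
$$\Big|\langle w,\psi\rangle-\int\eta w\Big|\lesssim r^{1/2}\|w\| .$$

**Proof.** A dyadic partition of unity gives $\psi=\sum_j\psi^{(j)}$, where $\psi^{(j)}$ is smooth and supported where $f-t\asymp2^{-j}$. By (4),
$$\|\psi^{(j)}\|_{W_2^\gamma}\lesssim2^{j(\gamma-\beta-1/2)} .$$
Taking $\gamma=\beta$ shows that $\psi\in\mathcal H$.

Let $O=\mathbb R^d\setminus\overline\Omega$. Define $\eta=L\psi$ on $O$ and $\eta=0$ elsewhere. This function is bounded by the transmission property, and it decreases rapidly at infinity. The identity holds for $w\in C_c^\infty(O)$. Such functions are dense among the elements of $\mathcal H$ that vanish on $\Omega$ (McLean, 2000, Theorem 3.29).

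For the last statement, note that $\Omega$ satisfies an interior ball condition. Lemma 10 thus gives $\|w\|_{L^2(\Omega)}\lesssim r^\beta\|w\|$. Extend $w|_\Omega$ to $\tilde w$ by an operator that is bounded on both $L^2$ and $W_2^\beta$. Then
$$|\langle\tilde w,\psi\rangle|\le\sum_j\min\Big(\|\tilde w\|\,\|\psi^{(j)}\|,\ \|\tilde w\|_{L^2}\|\psi^{(j)}\|_{W_2^{2\beta}}\Big)\lesssim\|w\|\sum_j2^{-j/2}\min\big(1,(2^jr)^\beta\big)\lesssim r^{1/2}\|w\| .$$
Also $|\int\eta\tilde w|\lesssim r^\beta\|w\|$. Apply the identity to $w-\tilde w$. ∎

By translation invariance, the lemma holds for $\Omega_\delta$, $\psi_\delta$ and $\eta_\delta=\eta(\cdot+\delta e)$, with the same constants.

**Lemma 13.** *Consider designs, indexed by $\delta$, with the following properties.*

*(a) The design contains a $\delta$-separated set $J\subset\Gamma_0$ with $|J|\gtrsim\delta^{1-d}$. Each point of $J$ is at distance at least $\delta/4$ from all other design points.*

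*(b) The function $\psi_\delta$ vanishes at the exact points. Every point of $\Omega_\delta$ is within $\epsilon_0\delta$ of an exact point.*

*(c) $\|m\|\lesssim\delta^{(1-d)/2}$.*

*Then $\langle m-f,\psi_\delta\rangle\gtrsim\delta^{1-d/2}$ for small $\delta$.*

**Proof.** The points of $J$ are $\delta$-anchored by the exact points, at which $m-f$ vanishes. On $J$ we have $g_i=(m-f)(x_i)$. Lemma 10 and (c) give
$$\sum_{x_i\in J}g_i^2\lesssim\delta^{2\nu}\,\delta^{1-d}.$$
Hence $g_i\lesssim\delta^\nu$ for at least half of the points of $J$.

On $J$ we also have $\delta^\nu\lesssim\tau_i\le\sigma_{n,0}(x_i)\lesssim\delta^\nu$. By (2), $a_i\gtrsim\delta^{-\nu}$ for at least half of the points of $J$.

All the terms in (1) are non-negative for $u=\psi_\delta$. Therefore
$$\langle m,\psi_\delta\rangle\gtrsim\delta^{1-d}\,\delta^{-\nu}\,\delta^\beta=\delta^{1-d/2}.$$
This tends to infinity because $d\ge3$, whereas $|\langle f,\psi_\delta\rangle|\le\|f\|\,\|\psi\|$. ∎

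**Lemma 14.** *Let $\delta$ be small and let $w\in\mathcal H$ vanish on $\Omega$. Suppose that $|\langle w,u\rangle|\le b\|u\|$ for all $u\in\mathcal H$ vanishing on the $2\delta$-neighbourhood of $\Omega$. Then*
$$\|w\|_{L^2}\lesssim\delta^{1/2}\|w\|+b .$$

**Proof.** Let $\mathcal H_\Omega$ be the closed subspace of functions vanishing on $\Omega$. Let $v\in\mathcal H_\Omega$ represent the functional $u\mapsto\int wu$ on this subspace. Then $\|v\|\le\|w\|_{L^2}$.

Let $T_\theta$ be the flow of a smooth compactly supported vector field $F$ that points strictly into $\Omega$ along $\partial\Omega$. For $\theta=C\delta$ with $C$ large, $\tilde v=v\circ T_\theta$ vanishes on the $2\delta$-neighbourhood of $\Omega$.

The commutator $[L,F\cdot\nabla]$ has order $2\beta$, so $|\langle u,F\cdot\nabla u\rangle|\lesssim\|u\|^2$ for smooth $u$. Gronwall's lemma gives $\|\tilde v\|\le(1+C'\delta)\|v\|$. Since $\beta\ge1$, we also have $\|\tilde v-v\|_{L^2}\lesssim\delta\|v\|$. As $\tilde v-v\in\mathcal H_\Omega$,
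$$\|\tilde v-v\|^2=\|\tilde v\|^2-\|v\|^2-2\int w(\tilde v-v)\lesssim\delta\|w\|_{L^2}^2 .$$
It follows that
$$\|w\|_{L^2}^2=\langle w,v-\tilde v\rangle+\langle w,\tilde v\rangle\lesssim\big(\delta^{1/2}\|w\|+b\big)\|w\|_{L^2}.\qquad∎$$

**Proof of Proposition 5.** Moving $x_0$ slightly along $\Gamma$, we may assume that $x_0\notin X$. Choose $B_0$ with volume less than $\epsilon$ and with closure disjoint from $X$. Constants may depend on $X$, but not on $\delta$.

*Step 1: the designs.* Let $J_\delta$ be a maximal $\delta$-separated subset of $\Gamma_0$. Let $(Y_l)$ be an increasing sequence of finite subsets of $\Omega_\delta$ with dense union. The designs $X\cup J_\delta\cup Y_l$ have $O(\delta^{1-d})$ relaxed points. By Proposition 1, they satisfy the hypotheses of Lemma 13 for large $l$.

Along a subsequence in $l$, their exact posterior means converge weakly in $\mathcal H$, and hence pointwise, to a function $m^\delta$. This limit has the following properties.

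- It equals $f$ on $\Omega_\delta$, and $\|m^\delta\|\lesssim\delta^{(1-d)/2}$.
- It is orthogonal to every function vanishing on $X\cup J_\delta\cup\Omega_\delta$.
- By Lemmas 12 and 13,
$$\int\eta_\delta\,(m^\delta-f)\gtrsim\delta^{1-d/2}.\tag{6}$$

*Step 2: normalization.* For $y\in X$, fix $b_y\in C_c^\infty$ equal to one at $y$ and to zero on $B_0\cup(X\setminus\{y\})$. Put
$$c_y^\delta=\langle m^\delta,b_y\rangle=\int m^\delta Lb_y,\qquad A_\delta=\delta^{1-d/2}+\sum_{y\in X}|c_y^\delta| .$$
Then $A_\delta\to\infty$ as $\delta\to0$.

The $2\delta$-neighbourhood of $\Omega_\delta$ contains $J_\delta$. If $u$ vanishes on this neighbourhood, the orthogonality property gives $\langle m^\delta,u\rangle=\sum_yc_y^\delta u(y)$. Lemma 14, translated and applied to $m^\delta-f$, yields
$$\|m^\delta\|_{L^2}\lesssim A_\delta .$$
Along a sequence $\delta\to0$, the functions $m^\delta/A_\delta$ therefore converge weakly in $L^2$ to some $W$.

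Since $\eta_\delta\to\eta$ in $L^2$, inequality (6) and the definition of $A_\delta$ give
$$\Big|\int\eta W\Big|+\sum_{y\in X}\Big|\int W\,Lb_y\Big|>0 .$$
So $W\ne0$. Also, $W=0$ on $\Omega$, because each compact subset of $\Omega$ lies in $\Omega_\delta$ for small $\delta$.

*Step 3: analyticity.* Put $D=\overline\Omega\cup X$. By the orthogonality property, the distribution $LW$ is supported in $D$. The function $W$ is the convolution of this distribution with the Matérn kernel, so it is real-analytic on the connected open set $\mathbb R^d\setminus D$. It is not identically zero there, by Step 2. Hence it is non-zero almost everywhere on that set.

For $x\notin D$, take $\omega\in C_c^\infty$ equal to one near $D$ and to zero near $x$. For small $\delta$, orthogonality gives
$$m^\delta(x)=\langle m^\delta,k_x\rangle=\langle m^\delta,\omega k_x\rangle=\int m^\delta L(\omega k_x).$$
Thus $m^\delta/A_\delta$ converges pointwise and locally boundedly outside $D$. Its limit is $W$ almost everywhere.

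*Step 4: conclusion.* Along the sequence, $|m^\delta|\to\infty$ almost everywhere outside $B_0$. For some $\delta$, the set $\{x\in\mathbb X:|m^\delta(x)|\le M\}$ has volume less than $\epsilon$. By the pointwise convergence in Step 1, the same is true for one of the finite designs. ∎

**Proof of Theorem 6.** Call a finite sequence *admissible* if its points are distinct and avoid the relative boundary of the closed set $\{f\ge t\}$ in $\mathbb X$. Admissible sequences form a dense open subset of $\mathbb X^n$. As long as the points stay distinct and the set of relaxed indices does not change, $m_n$ depends continuously on the points in the supremum norm.

Let $\mathcal U_j$ be the set of sequences for which, for some $n\ge j$, the first $n$ points are admissible and
$$\operatorname{vol}\{x\in\mathbb X:|m_n(x)|\le j\}<2^{-j}.$$
This volume is upper semicontinuous in $m_n$, so $\mathcal U_j$ is open.

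To see that $\mathcal U_j$ is dense, take any admissible initial segment of length at least $j$ and extend it by Proposition 5. Then move the added points that lie on $\Gamma$ slightly in the direction $e$. They remain relaxed, the inequality persists, and the segment becomes admissible.

Dense sequences also form a residual set. Intersect it with all the sets $\mathcal U_j$. For a sequence in the intersection, the Borel–Cantelli lemma gives $|m_{n_j}|\to\infty$ almost everywhere. The last statement follows from the variance bound in Proposition 1 and Chebyshev's inequality. ∎

**Proof of Proposition 8.** Put $\rho=f-t$. On $G$, this function is comparable to the distance to $\Gamma$. Let $\delta\le r\lesssim1$.

The set $G$ satisfies an exterior ball condition. If $r$ is small, the points of $G$ with $\rho\le r$ are therefore $Cr$-anchored by the exact points, for a suitable $C$. Lemma 10 gives
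$$\sigma_{n,0}\lesssim r^\nu\ \text{ on }G\cap\{\rho\le r\},\qquad\int_{G\cap\{\rho\le r\}}(m-f)^2\lesssim r^{2\beta}\|m-f\|^2 .\tag{7}$$
Both bounds are trivial when $r$ is bounded away from zero.

Take $\vartheta\in C_c^\infty(0,\infty)$, non-negative and equal to one on $[1/4,4]$. Apply (1) to $\vartheta(\rho/r)$, extended by zero outside $G$. Its support has volume $O(r)$, so (4) gives
$$\sum_{r/4\le\rho(x_i)\le4r}a_i\lesssim r^{1/2-\beta}\|m\| .\tag{8}$$

By (1) again, $\langle m,m-f\rangle\le\sum a_ig_i$, where the sum runs over the relaxed points. There are $O(\delta^{1-d})$ such points with $\rho<\delta$, and each contributes at most one, by (2).

For $j\ge1$, there are $O(2^j\delta^{1-d})$ points with $2^{j-1}\delta\le\rho<2^j\delta$. According to whether or not $g_i\le2^{3j/4}\sigma_{n,0}(x_i)$, inequality (2) gives
$$a_ig_i\le2^{3j/4}\sigma_{n,0}(x_i)\,a_i+16\cdot2^{-3j/2}.$$
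By (7) and (8), the contribution of these points is
$$\lesssim2^{3j/4}(2^j\delta)^{(1-d)/2}\|m\|+2^{-j/2}\delta^{1-d}.$$
This is summable in $j$ because $d\ge3$. We obtain
$$\|m\|^2\lesssim\big(\|f\|+\delta^{(1-d)/2}\big)\|m\|+\delta^{1-d},$$
which proves the result. ∎

**Proof of Theorem 9, first statement.** Here $\beta=2$ and $L=(1-\Delta)^2$. Put $h=n^{-1/3}$ and $\rho=f-t$. Proposition 8 gives $\|m\|\lesssim h^{-1}$, and quasi-uniformity gives $\tau_i\asymp h^{1/2}$.

We choose a large number $K$ and then let $h\to0$. Implicit constants do not depend on $K$. All sets below are subsets of $G$. Define
$$\mathcal I(r)=\frac1r\int_{\{r\le\rho\le2r\}}(m-t)\,|\nabla\rho|^4 .$$

*Step 1: an upper bound near $\Gamma$.* For $h\le r\lesssim1$, (7) and the Cauchy–Schwarz inequality give
$$\int_{\{\rho\le r\}}|m-t|\lesssim r^{5/2}h^{-1}+r^2\lesssim r^{5/2}h^{-1}.\tag{9}$$
In particular, $\mathcal I(h)\lesssim h^{1/2}$.

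*Step 2: a lower bound further inside.* Tile space by cubes of side $h$, and consider the cubes $Q$ that meet $\{Kh\le\rho\le2Kh\}$. There are $O(Kh^{-2})$ of them, and at least $cKh^{-2}$ are contained in this layer.

For each $Q$, take a concentric regular tetrahedron of size $C_1h$, with $C_1$ a large constant, and move its vertices to the nearest design points. The barycentric coordinates of every point of $Q$ are then at least $1/8$. The tetrahedron lies in a cube $Q^*$ of side $O(h)$. For large $K$, we have $Q^*\subset\{Kh/2\le\rho\le3Kh\}$, so the vertices are relaxed points.

Let $i(Q)$ index one of the vertices. Since $m\ge t$ at all four of them, the error bound for affine interpolation gives
$$m-t\ge\tfrac18\,g_{i(Q)}-Ch^{1/2}|m|_{2,Q^*}\quad\text{on }Q.\tag{10}$$
The cubes $Q^*$ have bounded overlap. The Cauchy–Schwarz inequality and (8) give
$$\sum_Q|m|_{2,Q^*}\lesssim K^{1/2}h^{-2},\qquad\sum_Qa_{i(Q)}\lesssim K^{-3/2}h^{-5/2}.$$
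Thus $a_{i(Q)}\le K^{-2}h^{-1/2}$ for all but $O(K^{1/2}h^{-2})$ cubes. For these cubes, the lower bound in (2) forces $g_{i(Q)}\gtrsim h^{1/2}\sqrt{\log K}$.

The weight $|\nabla\rho|$ is bounded above and below on the layer. Integrating (10), we find
$$\mathcal I(Kh)\ge\big(c\sqrt{\log K}-CK^{-1/2}\big)h^{1/2}.$$
By Step 1, we can fix $K$ so that $\mathcal I(Kh)-\mathcal I(h)\ge h^{1/2}$ for all small $h$.

*Step 3: propagation.* Let $\Psi$ vanish on $(-\infty,h]$ and solve
$$\Psi''''=h^{-1}\mathbb 1_{[h,2h]}-(Kh)^{-1}\mathbb 1_{[Kh,2Kh]} .$$
Then $0\le\Psi'''\le\mathbb 1_{[h,2Kh]}$. The functions $\Psi''$, $\Psi'$ and $\Psi$ are non-negative, and they are $O(Kh)$ on bounded intervals.

Let $u=\Psi(\rho)$ on $G$ and $u=0$ elsewhere. By the chain rule,
$$Lu=\Psi''''(\rho)|\nabla\rho|^4+O\big(\mathbb 1_{\{\rho\le2Kh\}}\big)+O(Kh)\quad\text{on }G,$$
and $Lu=0$ outside $G$. By (1), and since $\int Lu=\int u$,
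$$0\le\langle m,u\rangle=\int_G(m-t)\,Lu+t\int u .$$
Combining this with (9), we get
$$h^{1/2}\le\mathcal I(Kh)-\mathcal I(h)\lesssim K^{5/2}h^{3/2}+Kh\Big(1+\int_G|m|\Big).$$
As $K$ is fixed, $\int_G|m|\ge c'h^{-1/2}=c'n^{1/6}$ for large $n$. ∎

**Proof of Theorem 9, second statement.** Use the local geometry at any point $x_0\in\Gamma$. Let $\kappa\in(0,\epsilon_0]$ be a constant to be chosen.

*Step 1: the design.* For $\delta=4^{-j}$ with $j$ large, take:

- a maximal $\delta$-separated subset of $\Gamma$;
- a maximal $\delta$-separated subset of $\{x\in G:\operatorname{dist}(x,\Gamma)\ge\delta\}$;
- a maximal $\kappa\delta$-separated subset of $E_\delta=\{x\in\mathbb X:\operatorname{dist}(x,G)>\delta/4,\ x+\delta e\notin G\}$.

The three ambient sets are non-decreasing in $j$, so these subsets can be chosen nested. Enumerating the stages in order gives a quasi-uniform design. At the end of stage $j$, we have $n\asymp\delta^{-d}$, and $h_{n,\mathbb X}\lesssim\delta$ uniformly in $\kappa$. We consider these values of $n$.

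*Step 2: a large linear functional.* Put $w=m-f$. Proposition 8 gives $\|w\|\lesssim\delta^{(1-d)/2}$. We have $\Omega_\delta\subset E_\delta$, and $\psi_\delta$ vanishes on $E_\delta$. So Lemma 13 applies. Together with Lemma 12, it gives
$$\int\eta_\delta w\ge\big(c-C\kappa^{1/2}\big)\,\delta^{1-d/2},$$
where $c$ and $C$ do not depend on $\kappa$. Fix $\kappa$ so that the bracket is positive. It remains to prove that
$$\int\eta_\delta w\lesssim1+\int_G|w| .\tag{11}$$

*Step 3: localization to $G$.* The set $\mathbb X\setminus G$ satisfies a cone condition. Lemma 10 thus gives $\int_{\mathbb X\setminus G}|w|\lesssim\delta^\beta\|w\|\lesssim1$.

To treat the exterior of $\mathbb X$, choose smooth cutoffs $\chi_0$ and $\chi_1$, compactly supported in the interior of $\mathbb X$. We require that $\chi_0=1$ and $\chi_1=0$ near $G$, and that $\chi_0+\chi_1=1$ near the support of $\chi_0$.

The function $u=(1-\chi_0-\chi_1)w$ vanishes on the design, so $\langle m,u\rangle=0$. Write $m=f+\chi_0w+\chi_1w+u$. As the supports of $\chi_0$ and $u$ are separated, we obtain
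$$\|u\|\le\|f\|+\|\chi_1w\|+C\int_{\mathbb X}|w| .$$
Let $s$ be the ordinary interpolant of $f$ on the design, so that $\|s\|\le\|f\|$. Lemma 11, applied to $m-s$, gives $\|\chi_1w\|\lesssim\delta^\beta\|m-s\|+\|f\|\lesssim1$.

Finally, $u=w$ outside $\mathbb X$, and $\eta$ is bounded and square-integrable. This proves (11). ∎
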